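# Oracle Properties of the Adaptive Lasso for Time Series Regression Models: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

This note gives a short proof of the oracle theorem of Audrino and Camponovo (2013) for the adaptive lasso in time series regressions, including its bias correction. The proof evaluates the criterion at the least squares estimate and differentiates it in the non-zero coordinates. These two operations place the selected model between two thresholded least squares models in every sample, so both false positives and false negatives are excluded by the behavior of least squares alone. No argmin theorem, subgradient condition, or preliminary convergence rate for the adaptive lasso is needed. The argument covers every diverging tuning parameter of order $o(n)$, where the original statement requires $o(\sqrt n)$.

## 1 Introduction

A time series regression often starts with more candidate predictors than belong in the final model. The lasso of Tibshirani (1996) removes some of them through an $\ell_1$ penalty. The adaptive lasso of Zou (2006) divides each term of this penalty by the size of a preliminary estimate. It thereby attains the oracle properties of Fan and Li (2001): asymptotically, it finds the relevant variables and estimates their coefficients as if they had been known in advance.

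Time series versions were obtained by Kock (2012), Medeiros and Mendes (2012), and Audrino and Camponovo (2013). The subject of this note is the main oracle result of the last paper, its Theorem 3.1. That theorem uses only a law of large numbers and a central limit theorem, and it supplies an explicit bias correction.

The proofs of such results known to me follow three routes. Zou (2006) and Audrino and Camponovo (2013) show that a localized criterion converges to a limit that is infinite outside a subspace. They transfer this convergence to the minimizers using Geyer (1994), and then give a separate argument for exact zeros. The second route is the primal-dual witness method of Wainwright (2009), applied to the adaptive lasso by Zhang, Jeng, and Liu (2008) and Hermann and Holzmann (2021), among others. It characterizes the minimizer by subgradient conditions, constructs a candidate on the true support, and verifies both its signs and the inequalities off the support.

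The third route, closest to this note, is that of Amann and Schneider (2018), who treat fixed regressors and componentwise tuning. Their selection proof uses two estimates. The first bounds the distance from the adaptive lasso to least squares. It comes from directional derivatives and a case distinction (their Lemma 1), and it excludes false negatives. The second is a convergence rate around the true parameter (their Proposition 3). They insert it into a first-order condition to exclude false positives (their Theorem 6).

The present proof simplifies this route in two ways. First, a bound on the distance to least squares takes one line, because the penalty at the least squares estimate is at most $p\lambda_n$. Here $p$ is the number of regressors and $\lambda_n$ is the tuning parameter. Second, the other estimate can be dropped altogether. On the $\sqrt n$ scale, the first bound already limits the slope of the loss to order $\sqrt{\lambda_n}$. A false positive would require this slope to balance a penalty slope of order at least $\lambda_n$.

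The ingredients have precedents. Comparing two values of the criterion is the usual "basic inequality" (Bühlmann and van de Geer, 2011). Discarding a variable through a bound on the slope of the loss is the idea of safe screening (El Ghaoui, Viallon, and Rabbani, 2010). In particular, inequality (7) below is a form of the gap safe sphere test of Fercoq, Gramfort, and Salmon (2015), applied at the least squares fit. The last step of the proof is a condensed version of the bias calculation of Audrino and Camponovo (2013). The contribution is the observation that the one comparison with least squares suffices for the whole theorem. None of the cited results is used in the proof.

Section 2 fixes the notation, and Section 3 states the theorem. Section 4 records what the argument gives in a finite sample, and Section 5 concludes. The proofs are in the appendix.

## 2 Model and Notation

The observations satisfy

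$$
Y_t=\theta^{*\prime}Z_t+\epsilon_t,\qquad t=1,\dots,n, \tag{1}
$$

where $p$ and $\theta^*\in\mathbb R^p$ do not depend on $n$. In Audrino and Camponovo (2013), $Z_t$ collects lags of $Y_t$, contemporaneous covariates, and lagged predictors. Its composition plays no role here. Put

$$
C_n=\frac1n\sum_{t=1}^n Z_tZ_t',\qquad S_n=\frac1{\sqrt n}\sum_{t=1}^n\epsilon_tZ_t,
$$

and write $m_n$ and $M_n$ for the smallest and largest eigenvalues of $C_n$.

Suppose that $C_n$ is nonsingular. The least squares estimator $\hat\theta_{LS}$ is then determined by the normal equations

$$
C_n\sqrt n\,(\hat\theta_{LS}-\theta^*)=S_n. \tag{2}
$$

For $\lambda_n>0$, the adaptive lasso estimator $\hat\theta_{AL}$ minimizes

$$
Q(\theta)=\sum_{t=1}^n(Y_t-\theta'Z_t)^2+\lambda_n\sum_{i=1}^p\frac{|\theta_i|}{|\hat\theta_{LS,i}|}. \tag{3}
$$

If $\hat\theta_{LS,i}=0$, the infinite weight forces $\theta_i=0$, and $0/0$ is read as $0$ throughout. The minimizer exists and is unique, since $Q$ is continuous, coercive, and strictly convex on the subspace where it is finite. Under the assumptions below, $C_n$ is singular with probability tending to zero, and all statistics may be defined arbitrarily on that event.

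The true and selected models are $A=\{i:\theta_i^*\neq0\}$ and $\hat A=\{i:\hat\theta_{AL,i}\neq0\}$. A superscript $A$ marks the subvector, or the principal submatrix, with indices in $A$.

## 3 Oracle Properties of the Adaptive Lasso

The benchmark is least squares on the regressors in $A$ alone. The theorem says that the adaptive lasso finds $A$ and, after a bias correction, shares the limit distribution of this benchmark.

**Theorem 3.1.** *In model (1), suppose that $C_n\to_{pr}C$ for a nonrandom matrix $C$ of full rank, and that $S_n\to_d N(0,\Omega)$ for a covariance matrix $\Omega$. If (i) $\lambda_n\to\infty$ and (ii) $\lambda_n/n\to0$, the following hold.*

*(I) Variable Selection:* $P(\hat A=A)\to1$.

*(II) Limit Distribution:*

$$
\sqrt n\,(\hat\theta_{AL}^A-\theta^{*A})+\hat b^A_{AL}\to_d N(0,V^A),
$$

*where*

$$
\hat b^A_{AL}=(C_n^A)^{-1}\left(\frac{\lambda_n\operatorname{sign}(\hat\theta_{AL,i})}{2\sqrt n\,|\hat\theta_{LS,i}|}\right)_{i\in A},
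\qquad V^A=(C^A)^{-1}\Omega^A(C^A)^{-1}.
$$

*If in addition $\lambda_n/\sqrt n\to0$, then $\hat b^A_{AL}\to_{pr}0$, so (II) also holds without the bias term.*

This contains Theorem 3.1 of Audrino and Camponovo (2013), which assumes stationarity and $\lambda_n/\sqrt n\to0$ throughout. The bias term is the same as theirs. They describe $V^A$ in words, and the formula above is the one their proof produces. It is the asymptotic covariance of the benchmark, which generally differs from the corresponding block for the full regression. The matrix $\Omega$ may be singular.

For fixed regressors, statement (I) under the wider condition (ii) is due to Amann and Schneider (2018). Both (i) and (ii) are necessary for (I) to hold at every $\theta^*$, already in the Gaussian location model (Pötscher and Schneider, 2009, Section 3.1).

## 4 Finite Sample Properties of the Adaptive Lasso

Apart from the passages to the limit, the proof of Theorem 3.1 is algebra on a single sample. The following corollary collects that algebra.

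**Corollary 4.1.** *For every sample with $C_n$ nonsingular and every $\lambda_n>0$,*

$$
\left\{i:\ n\hat\theta_{LS,i}^2>\frac{p\lambda_n}{m_n}\right\}\ \subseteq\ \hat A\ \subseteq\ \left\{i:\ n\hat\theta_{LS,i}^2\ge\frac{\lambda_n}{4pM_n}\right\}.
$$

*Whenever $\hat A=A$, the corrected estimator $\hat\theta^A_{AL}+\hat b^A_{AL}/\sqrt n$ equals the least squares estimator on the regressors in $A$.*

The inclusions explain conditions (i) and (ii). The quantity $n\hat\theta_{LS,i}^2$ is bounded in probability for an irrelevant variable and grows like $n$ for a relevant one. Any threshold strictly between these two orders separates the groups. The second assertion is the familiar refitting identity for the lasso (see, for example, Liu, 2026, Section 4.2). It shows why (II) remains valid when the bias is not small.

## 5 Conclusions

The oracle theorem and its bias correction follow from one comparison of criterion values and one ordinary derivative. The comparison exploits the weights $1/|\hat\theta_{LS,i}|$ for which the original theorem is stated, and other weights are not considered here. As in the original, the limits are pointwise in $\theta^*$. The separate claims about a fixed tuning parameter and test size in Section 4 of Audrino and Camponovo (2013) are neither used nor established in this note.

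## Appendix: Proofs

**Proof of Theorem 3.1.** The matrix $C$ is a nonsingular limit of positive semidefinite matrices, so $m_n$ and $M_n$ converge in probability to positive constants. We may therefore work on the event $m_n>0$. By (2), $\sqrt n(\hat\theta_{LS}-\theta^*)=O_p(1)$.

Put $d=\sqrt n(\hat\theta_{LS}-\hat\theta_{AL})$. Least squares residuals are orthogonal to the regressors, so the sum of squares in (3) equals $n(\theta-\hat\theta_{LS})'C_n(\theta-\hat\theta_{LS})$ plus a term free of $\theta$. The penalty is nonnegative, and it is at most $p\lambda_n$ at $\hat\theta_{LS}$. Hence $Q(\hat\theta_{AL})\le Q(\hat\theta_{LS})$ gives

$$
d'C_nd\le p\lambda_n. \tag{4}
$$

If $i\in\hat A$, then $\hat\theta_{LS,i}\ne0$, and the partial derivative $\partial Q/\partial\theta_i$ exists at the minimizer. It must vanish, so

$$
(C_nd)_i=\frac{\lambda_n\operatorname{sign}(\hat\theta_{AL,i})}{2\sqrt n\,|\hat\theta_{LS,i}|},\qquad i\in\hat A. \tag{5}
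$$

*(I) Variable Selection.* We have $m_n\|d\|^2\le d'C_nd$ and $\|C_nd\|^2\le M_n\,d'C_nd$. Thus (4) and (5) give

$$
i\notin\hat A\quad\Longrightarrow\quad \frac{n\hat\theta_{LS,i}^2}{\lambda_n}=\frac{d_i^2}{\lambda_n}\le\frac{p}{m_n}, \tag{6}
$$

$$
i\in\hat A\quad\Longrightarrow\quad \frac{\lambda_n}{n\hat\theta_{LS,i}^2}=\frac{4(C_nd)_i^2}{\lambda_n}\le 4pM_n. \tag{7}
$$

If $i\in A$, then $n\hat\theta_{LS,i}^2/\lambda_n\to_{pr}\infty$ by (ii), and (6) shows that $P(i\notin\hat A)\to0$. If $i\notin A$, the same ratio is $O_p(1)/\lambda_n\to_{pr}0$ by (i), and (7) shows that $P(i\in\hat A)\to0$. Summing over the $p$ indices proves (I).

*(II) Limit Distribution.* Equation (2) can be written as

$$
C_n\sqrt n\,(\hat\theta_{AL}-\theta^*)+C_nd=S_n.
$$

On the event $\hat A=A$, the vector $\hat\theta_{AL}-\theta^*$ vanishes outside $A$, and (5) says that $(C_nd)^A=C_n^A\hat b^A_{AL}$. The rows in $A$ therefore give

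$$
\sqrt n\,(\hat\theta^A_{AL}-\theta^{*A})+\hat b^A_{AL}=(C_n^A)^{-1}S_n^A. \tag{8}
$$

This event has probability tending to one by (I), and the right side converges in distribution to $N(0,V^A)$ by Slutsky's lemma. This proves (II). Finally, $\hat b^A_{AL}=O_p(\lambda_n/\sqrt n)$, because $(C_n^A)^{-1}=O_p(1)$ and $\hat\theta_{LS,i}\to_{pr}\theta^*_i\ne0$ for $i\in A$. ∎

**Proof of Corollary 4.1.** The derivations of (6), (7), and (8) use no asymptotic assumption. The inclusions restate (6) and (7). For the second assertion, divide (8) by $\sqrt n$ and add $\theta^{*A}$. The right side becomes $\big(\sum_t Z_t^AZ_t^{A\prime}\big)^{-1}\sum_tZ_t^AY_t$. ∎

## References

Amann, N. and U. Schneider (2018). Asymptotic confidence regions based on the adaptive Lasso with partial consistent tuning. arXiv:1810.02665. Later retitled *Uniform asymptotics and confidence regions based on the adaptive Lasso with partially consistent tuning*. Result numbers refer to the version with the first title.

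Audrino, F. and L. Camponovo (2013). Oracle properties and finite sample inference of the adaptive lasso for time series regression models. arXiv:1312.1473.

Bühlmann, P. and S. van de Geer (2011). *Statistics for High-Dimensional Data*. Springer.

El Ghaoui, L., V. Viallon, and T. Rabbani (2010). Safe feature elimination for the LASSO and sparse supervised learning problems. arXiv:1009.4219.

Fan, J. and R. Li (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association* 96, 1348–1360.

Fercoq, O., A. Gramfort, and J. Salmon (2015). Mind the duality gap: safer rules for the Lasso. *International Conference on Machine Learning*. arXiv:1505.03410.

Geyer, C. J. (1994). On the asymptotics of constrained M-estimation. *Annals of Statistics* 22, 1993–2010.

Hermann, P. and H. Holzmann (2021). Bounded support in linear random coefficient models: identification and variable selection. arXiv:2107.03245.

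Kock, A. B. (2012). On the oracle property of the adaptive Lasso in stationary and nonstationary autoregressions. CREATES Research Paper, Aarhus University.

Liu, G. (2026). Generalized ridge refitting for the Lasso and prediction improvement bounds. arXiv:2609.10933.

Medeiros, M. C. and E. F. Mendes (2012). Estimating high-dimensional time series models. CREATES Research Paper, Aarhus University.

Pötscher, B. M. and U. Schneider (2009). On the distribution of the adaptive LASSO estimator. *Journal of Statistical Planning and Inference* 139, 2775–2790. arXiv:0801.4627.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *Journal of the Royal Statistical Society, Series B* 58, 267–288.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory* 55, 2183–2202.

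Zhang, J., X. J. Jeng, and H. Liu (2008). Some two-step procedures for variable selection in high-dimensional linear regression. arXiv:0810.1644.

Zou, H. (2006). The adaptive lasso and its oracle properties. *Journal of the American Statistical Association* 101, 1418–1429.
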